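# A short proof of the consistency of randomized multivariate quantile regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized depth areas were defined in [Faugeras and Rüschendorf, 2019] by composing a distributional transform with an optimal transport to the unit ball. The main theorem of that paper states that, for an ergodic sample from a discrete or absolutely continuous law, the empirical areas are strongly consistent in symmetric difference. We give a short proof, whose transport part consists of adding three subgradient inequalities and taking an expectation. No regularity or stability theorem for optimal transport is used. As in the original proof, areas are preimages of balls under the rank map, which may be any Borel choice of subgradients of the conjugate potential. The argument also covers laws with a density with respect to a product of $\sigma$-finite measures, and gives an explicit error bound, uniform in the level. A companion statement on non-randomized areas fails as printed, and we prove a corrected form.

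## 1 Introduction

### 1.1 Randomized depth areas from copulas and mass transportation

In [Chernozhukov et al., 2017], the central regions of a multivariate law are obtained by transporting the centered balls of a spherical reference law. A preliminary copula step was added in [Faugeras and Rüschendorf, 2017]. With that step, a point is classified as follows:

1. The vector $X$ is sent to $U=G(X,V)\in[0,1]^d$, where $G$ is the marginal distributional transform and $V$ is an independent randomizer.
2. The optimal transport map $R_C$ sends $U$ to its rank in the unit ball.
3. The point is central at level $\tau$ if $|R_C(U)|\le\tau$.

The same rule can be built from the empirical measure, giving maps $G_n$ and $R_{C_n}$. Theorem 3.1 of [Faugeras and Rüschendorf, 2019] asserts that, for almost every sample sequence, the probability that the two rules disagree tends to zero. We write [FR] for that paper. All statement numbers and comments refer to its working paper version.

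The task is thus to compare $R_{C_n}(G_n(X,V))$ with $R_C(U)$. Both the map and its argument are perturbed, and the maps need not be continuous. Moreover, $G_n(X,V)$ has a discrete law when the marginals of $X$ are continuous. Convergence of $R_{C_n}$ in $L^1(P^U)$ is therefore not enough.

### 1.2 Inspection of the available arguments

The proof in [FR] works on a Skorohod representation and localizes to balls on which the copula density is bounded above and below. It then applies the regularity theorems of [De Philippis and Figalli, 2014] and [Figalli, 2018], a uniform convergence theorem of [Chernozhukov et al., 2017], and the extended continuous mapping theorem. Such balls need not exist. If $\xi$ is uniform on $[0,1]$ and $\xi'$ is independent and uniform on a Cantor set of positive length, then $(\xi,\ \xi+\xi' \bmod 1)$ has uniform marginals, a density, and a support with empty interior.

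Regularity theory can be replaced by qualitative stability theory, see [Cuesta-Albertos et al., 1997], [del Barrio and Loubes, 2019], [Ghosal and Sen, 2022] and [Segers, 2022]. That route has three stages. One extracts convergent subsequences of plans or potentials, identifies the limit by uniqueness of the optimal transport, and deduces convergence of the subdifferentials.

We replace all three stages by one inequality, Lemma 5. Its proof takes a few lines and uses only the definition of a subgradient and a translation of the variable of integration.

The closest earlier work is on quantitative stability:

- Controlling a transport map by a duality gap is an idea of Ambrosio, reported in [Gigli, 2011], see also [Li and Nochetto, 2021]. The first two of our three inequalities are a form of it.
- For nonsmooth potentials and bounded source densities, [Mérigot, 2026] and [Cazelles et al., 2026] combine the gap with estimates of [Carlier et al., 2025] on the singularities of convex functions. Extensions are given in [Ford, 2026].
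- A pointwise bound by a local oscillation plus the gap divided by a step size appears in [Han and Zhu, 2026].
- In [Wang and Wang, 2026], the potential is regularized and its second derivatives are integrated by parts against a density of bounded variation.

Our simplification is to use a symmetric second difference of the potential and to move one of the two differences onto the density. This needs neither a covering estimate nor a regularization. It also allows an arbitrary density and an arbitrary subgradient at a displaced point, both of which the present problem requires.

### 1.3 Outline

Section 2 defines the randomized areas and states the theorem. Section 3 deduces the assertions of Theorem 2.1 of [FR], one of them in corrected form. The theorem is proved in Appendix 1. Appendix 2 discusses the possible versions of the empirical area and is not needed for the proof. The smoothed areas of Section 4 of [FR] are not considered.

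### 1.4 Setting and notation

The sample $X_1,X_2,\ldots\in\mathbb R^d$ is defined under a probability $P$. Once it is fixed, we work on an auxiliary space with probability $P^*$ and expectation $E^*$. This space carries $X\sim P^X$, a vector $X_n^*$ distributed according to the empirical measure of $X_1,\dots,X_n$, and a vector $V$, uniform on $[0,1]^d$ and independent of both. The Euclidean norm is $|\cdot|$ and Lebesgue measure is $\lambda^d$.

- **Ergodicity (E).** For every bounded Borel function $b$, one has $n^{-1}\sum_{i\le n}b(X_i)\to E^*b(X)$, $P$-a.s.
- **Domination (D).** $P^X$ has a density with respect to a product of $d$ $\sigma$-finite measures on $\mathbb R$.

Stationary ergodic samples satisfy (E). Condition (D) contains both cases of [FR]: use Lebesgue measure for an absolutely continuous law, and counting measures on the marginal atoms for a discrete one.

For a convex function $f$, the relation $s\in\partial f(u)$ means that $s\cdot(u'-u)\le f(u')-f(u)$ for all $u'$. If $f$ is 1-Lipschitz on $\mathbb R^d$, it implies $|s|\le1$. For laws on the cube we put
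$$W_1(\mu,\mu')=\sup\Big\{\int\ell\,d\mu-\int\ell\,d\mu' : \ell \text{ is 1-Lipschitz}\Big\}.$$

We use four classical facts. The first three already underlie the construction of the areas.

- **(F1)** Let $\xi$ have c.d.f. $H$, and let $\zeta$ be independent and uniform on $[0,1]$. Then $(1-\zeta)H(\xi-)+\zeta H(\xi)$ is uniform on $[0,1]$, and the quantile function $H^{-1}$ sends it to $\xi$ a.s. [Rüschendorf, 2009].
- **(F2)** Between two compactly supported laws, the first absolutely continuous, there is an a.e. unique optimal map for the quadratic cost. It is characterized among transport maps as the gradient of a convex function [Brenier, 1991].
- **(F3)** A finite convex function on an open convex set is differentiable a.e., and at such points its gradient is its only subgradient [Rockafellar, 1970, Section 25].
- **(F4)** If $c\in L^1(\mathbb R^d)$, then $\|c(\cdot+h)-c\|_1\to0$ as $h\to0$.

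## 2 Randomized depth areas

### 2.1 Definitions

Let $G^{(1)},\dots,G^{(d)}$ be the marginal c.d.f.s of $X$, and set
$$G(x,v)=\big((1-v_j)G^{(j)}(x_j-)+v_jG^{(j)}(x_j)\big)_{j\le d}.$$
Define $G_n$ in the same way from the empirical marginals, and put
$$U=G(X,V),\qquad U_n=G_n(X_n^*,V).$$
Under (D), both vectors have Lebesgue densities (Lemma 3). We write $c$ for the density of $U$, extended by zero outside the cube.

The reference law $\sigma$ on the unit ball has a uniform radius and an independent uniform direction. It has a positive density on the ball, and $B=\{s:|s|\le\tau\}$ has mass $\tau$ for $0<\tau<1$. By (F2), there is a convex function $\psi$ on the open unit ball whose gradient $Q_C=\nabla\psi$, the quantile map, sends $\sigma$ to $P^U$. Its conjugate
$$\varphi(u)=\sup_{|s|<1}\{u\cdot s-\psi(s)\},\qquad u\in\mathbb R^d,$$
is finite, because $\psi$ has an affine minorant, and it is convex and 1-Lipschitz. For $u=Q_C(s)$ the supremum is attained at $s$, so
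$$s\in\partial\varphi(Q_C(s))\quad\text{for $\sigma$-a.e. } s.\tag{1}$$

A *rank map* is any Borel map $R_C$ with $R_C(u)\in\partial\varphi(u)$ for all $u$. Since $P^U\ll\lambda^d$, (F3) and (1) give $R_C(Q_C(s))=s$ for $\sigma$-a.e. $s$. Hence
$$R_C(U)\sim\sigma.\tag{2}$$
Starting from $U_n$, we obtain in the same way $\psi_n,\varphi_n,Q_{C_n},R_{C_n}$, with the analogues of (1) and (2).

The depth areas at the copula level are
$$A=R_C^{-1}(B),\qquad A_n=R_{C_n}^{-1}(B),\tag{3}$$
and the randomized depth areas are
$$Z_V=\{x:G(x,V)\in A\},\qquad Z_{V,n}=\{x:G_n(x,V)\in A_n\}.$$
As in [FR], the mass of a randomized set includes the average over $V$. For example, $P^X(Z_V)=P^*(X\in Z_V)$.

**Remark 1** (On images and preimages). In [FR], $A_n$ is introduced as $Q_{C_n}(B)$ and identified with $R_{C_n}^{-1}(B)$, see the computation after (17) there and the first display in the proof of Theorem 3.1. If $Q_{C_n}$ is read as the set-valued map $\partial\psi_n$, the image is one of the sets (3). If it is read as the single-valued gradient, the image can be too small for consistency to hold. Both points are verified in Appendix 2.

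### 2.2 Exact level and convergence

Put
$$\delta_n=\sup_{x,v}|G_n(x,v)-G(x,v)|,\qquad \varepsilon_n=\delta_n+W_1(P^U,P^{U_n}),$$
and, with $e_1,\dots,e_d$ the coordinate vectors,
$$\omega(t)=\max_{j\le d}\|c(\cdot+te_j)-c\|_1 .$$

**Theorem 1.** *Assume (E) and (D). For every choice of the rank maps, the following hold.*

1. *The levels are exact: $P^X(Z_V)=P^{X_n^*}(Z_{V,n})=\tau$.*

2. *For every sample, every $0<\tau<1$ and every $t>0$,*
$$P^X(Z_{V,n}\,\Delta\, Z_V)^2\le 8d\Big(\omega(t)+\frac{2\varepsilon_n}{t}\Big).\tag{4}$$
*The same bound holds for $P^U(A_n\Delta A)^2$.*

3. *With $P$-probability one, as $n\to\infty$,*
$$\sup_{0<\tau<1}P^X(Z_{V,n}\,\Delta\, Z_V)\to0,\qquad \sup_{0<\tau<1}P^U(A_n\Delta A)\to0 .$$

Part 3 contains Theorem 3.1 of [FR].

## 3 Membership functions and non-randomized areas

The membership functions of [FR] are
$$z(x)=P^*(x\in Z_V),\qquad z_n(x)=P^*(x\in Z_{V,n}).$$
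Let $G^{-1}$ and $G_n^{-1}$ be the vectors of marginal quantile functions, defined on $(0,1)^d$. The non-randomized areas are the images $Z=G^{-1}(A)$ and $Z_n=G_n^{-1}(A_n)$. As Borel images of Borel sets, they are universally measurable. Writing $G(x)$ and $G_n(x)$ for the vectors of marginal c.d.f.s, we also consider the preimage
$$Z_n'=\{x:G_n(x)\in A_n\}.$$

**Corollary 2.** *Assume (E) and (D). With $P$-probability one:*

1. *$P^U(A)=P^{U_n}(A_n)=\tau$, $P^U(A_n\Delta A)\to0$, and $P^U(A_n)\to\tau$.*
2. *$E^*z(X)=E^*z_n(X_n^*)=\tau$ and $E^*|z_n(X)-z(X)|\to0$.*
3. *$P^X(Z)\ge\tau$ and $P^{X_n^*}(Z_n)\ge\tau$.*
4. *If the marginals of $X$ are continuous, then $P^X(Z)=\tau$, $P^X(Z_n'\Delta Z)\to0$, and $P^X(Z_n')\to\tau$.*

*Proof.* Part 1 is contained in (2) and Theorem 1. Parts 2 and 3 follow as in [FR]. Fubini's theorem gives the two expectations and the bound
$$E^*|z_n(X)-z(X)|\le P^X(Z_{V,n}\Delta Z_V).$$
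By (F1), $G^{-1}(U)=X$ a.s., so $U\in A$ implies $X\in Z$ a.s. The same holds for the empirical objects.

For continuous marginals, $U=G(X)$ and $G(G^{-1}(u))=u$. Hence $X\in Z$ also implies $U\in A$, and $\{X\in Z\}=\{X\in Z_V\}$ a.s. Furthermore, a.s. no coordinate of $X$ is a jump point of the corresponding empirical marginal. Thus $G_n(X,V)=G_n(X)$ and $\{X\in Z_n'\}=\{X\in Z_{V,n}\}$ a.s. Part 4 now follows from Theorem 1. □

**Remark 2** (On the non-randomized empirical area). Corollary 2 gives every assertion of Theorem 2.1 of [FR], except that item 2(b) there has $Z_n$ in place of $Z_n'$. A change is necessary. The image $Z_n$ has at most $n^d$ points, so for continuous marginals $P^X(Z_n)=0$ and $P^X(Z_n\Delta Z)=\tau$ for all $n$.

## Conclusion

Under (E) and (D), the consistency of the randomized areas reduces, through (4), to two elementary facts:

- The sampling error $\varepsilon_n$ tends to zero, by the law of large numbers.
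- The modulus $\omega(t)$ tends to zero, because the copula density is integrable.

The only properties of the potentials used in the estimate are convexity and the Lipschitz bound. If $\omega(t)=O(t)$, as happens when $P^X$ has finite support, the choice $t=\sqrt{\varepsilon_n}$ gives an error $O(\varepsilon_n^{1/4})$.

## 4 Appendix 1: Proofs

### 4.1 Absolute continuity and convergence of the copula measures

The two lemmas of this subsection are routine, and we claim no novelty for them. The first contains Lemma 6.1 of [FR].

**Lemma 3.** *Under (D), $P^U\ll\lambda^d$. For every sample, $P^{U_n}\ll\lambda^d$.*

*Proof.* Let $\pi$ be the product of the marginals of $P^X$. With respect to the product measure in (D), its density is the product of the marginal densities, which is positive $P^X$-a.s. Hence $P^X\ll\pi$, and so $P^X\otimes P^V\ll\pi\otimes P^V$. The images of these two measures under $G$ are $P^U$ and, by (F1), the uniform law on the cube. Taking images preserves absolute continuity. The empirical measure satisfies (D), so the same argument applies to $U_n$. □

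**Lemma 4.** *Under (E), $\varepsilon_n\to0$ with $P$-probability one.*

*Proof.* Fix an integer $m\ge2$. In each coordinate, apply (E) to the open and closed half-lines ending at the quantiles of orders $k/m$, $0<k<m$. By monotonicity between consecutive quantiles, $\limsup_n\|G_n^{(j)}-G^{(j)}\|_\infty\le1/m$ a.s. This is the usual Glivenko–Cantelli argument. Uniform bounds pass to left limits and convex combinations, and $m$ is arbitrary, so $\delta_n\to0$ a.s.

Next let $\bar U_n=G(X_n^*,V)$, so that $|\bar U_n-U_n|\le\delta_n$. Partition the cube into finitely many Borel cells $K$ of diameter at most $1/m$. A 1-Lipschitz function vanishing at the origin is bounded by $\sqrt d$ on the cube. Replacing it on each cell by one of its values there gives
$$W_1(P^U,P^{U_n})\le\delta_n+\frac2m+\sqrt d\sum_K\big|P^*(\bar U_n\in K)-P^*(U\in K)\big|.$$
Each term of the sum tends to zero a.s., by (E) applied to $b(x)=P^*(G(x,V)\in K)$. Let $n\to\infty$ and then $m\to\infty$. Only countably many null sets have been discarded. □

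### 4.2 An inequality for subgradients

**Lemma 5.** *Let $f,g$ be convex 1-Lipschitz functions on $\mathbb R^d$. Let $U,U',Y$ be random vectors in $[0,1]^d$, where $U$ has density $c$. Let $S,T$ be random vectors such that, almost surely,*
$$S\in\partial f(U),\qquad S\in\partial g(U'),\qquad T\in\partial g(Y).$$
*Then, for every $h\in\mathbb R^d$,*
$$E^*|h\cdot(S-T)|\le|h|\,\|c(\cdot+h)-c\|_1+2W_1(P^U,P^{U'})+2E^*|Y-U|.\tag{5}$$

*Proof.* The three hypotheses give
$$\begin{aligned}
S\cdot(U'-U)&\le f(U')-f(U),\\
S\cdot(U+h-U')&\le g(U+h)-g(U'),\\
T\cdot(U-h-Y)&\le g(U-h)-g(Y).
\end{aligned}$$
Add them. Since $T\cdot(Y-U)$ and $g(U)-g(Y)$ are each at most $|Y-U|$, we get
$$h\cdot(S-T)\le\big[g(U+h)-2g(U)+g(U-h)\big]+\big[(g-f)(U)-(g-f)(U')\big]+2|Y-U|.$$
The right side is unchanged when $h$ is replaced by $-h$, so it also bounds $|h\cdot(S-T)|$.

Now take expectations. The second bracket contributes at most $2W_1(P^U,P^{U'})$, because $g-f$ is 2-Lipschitz. After a translation of the variable, the first bracket contributes
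$$\int\big(g(u+h)-g(u)\big)\big(c(u)-c(u+h)\big)\,du\le|h|\,\|c(\cdot+h)-c\|_1 .\qquad\square$$

### 4.3 Proof of Theorem 1

*Proof.* 1. By (2), $P^X(Z_V)=P^*(R_C(U)\in B)=\sigma(B)=\tau$. The empirical case is identical.

2. Fix the sample and set
$$S=R_C(U),\qquad U'=Q_{C_n}(S),\qquad Y=G_n(X,V),\qquad T=R_{C_n}(Y).$$
By (2), $S\sim\sigma$. Hence $U'\sim P^{U_n}$, and $S\in\partial\varphi_n(U')$ a.s. by the empirical form of (1). By definition, $S\in\partial\varphi(U)$, $T\in\partial\varphi_n(Y)$ and $|Y-U|\le\delta_n$. Apply Lemma 5 with $f=\varphi$, $g=\varphi_n$ and $h=te_j$. Dividing by $t$ and summing over $j$ gives
$$E^*|S-T|\le d\Big(\omega(t)+\frac{2\varepsilon_n}{t}\Big).\tag{6}$$

The event $\{X\in Z_{V,n}\Delta Z_V\}$ says that exactly one of $S,T$ lies in $B$. This forces $\big||S|-\tau\big|\le|S-T|$. Since $|S|$ is uniform on $[0,1]$, for every $\eta>0$,
$$P^X(Z_{V,n}\Delta Z_V)\le P^*\big(\big||S|-\tau\big|\le\eta\big)+P^*(|S-T|>\eta)\le2\eta+\frac{E^*|S-T|}{\eta}.$$
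The infimum over $\eta$ is $(8E^*|S-T|)^{1/2}$, and (4) follows from (6). Taking $Y=U$ instead gives the bound for $P^U(A_n\Delta A)$.

3. The right side of (4) depends neither on $\tau$ nor on the choice of rank maps. On the event of Lemma 4, let $n\to\infty$ with $t$ fixed. Then let $t\downarrow0$ and use (F4). □

## 5 Appendix 2: Versions of the empirical depth area

### 5.1 Set-valued images and other potentials

For $|s|<1$, conjugacy gives $s\in\partial\varphi_n(u)$ if and only if $u\in\partial\psi_n(s)$ [Rockafellar, 1970, Theorem 23.5]. The map $\partial\varphi_n$ has nonempty values in the unit ball and a closed graph. A subgradient of least norm, or of greatest norm, can therefore be chosen in a Borel way [Aliprantis and Border, 2006, Theorem 18.19]. In (3), these two choices give respectively
$$A_n^+=\{u:\partial\varphi_n(u)\cap B\neq\varnothing\}=\partial\psi_n(B),\qquad A_n^-=\{u:\partial\varphi_n(u)\subset B\}.$$
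Thus Theorem 1 covers the set-valued image of $B$. By inclusion, consistency also holds for any Borel sets between $A_n^-$ and $A_n^+$.

In particular, choosing the conjugate potential is no restriction. Let $\tilde\varphi$ be any closed convex function whose gradient sends $P^{U_n}$ to $\sigma$. By uniqueness in (F2), its conjugate equals $\psi_n$ on the open unit ball, up to a constant. So the convex sets $\partial\tilde\varphi(u)$ and $\partial\varphi_n(u)$ have the same intersection with that ball. Since $\tau<1$, the preimage of $B$ under any selection of $\partial\tilde\varphi$ lies between $A_n^-$ and $A_n^+$.

### 5.2 The single-valued image

Take an i.i.d. sample from the uniform law on $[0,1]^2$. The support $K_n$ of $P^{U_n}$ consists of $n$ closed squares of the grid of mesh $1/n$, one in each row and column. The gradient $\nabla\psi_n$ lies in $K_n$ a.e. and is continuous on the set where it exists. Hence $\nabla\psi_n(B)\subset K_n$.

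Under $P^*$, the vector $G_n(X,V)$ is a.s. a grid point, and its two coordinates are independent. The second is within $\delta_n$ of a uniform variable, so it takes each value with probability at most $2\delta_n$. Each vertical grid line contains at most four grid points of $K_n$. Therefore, $P$-a.s.,
$$P^*(G_n(X,V)\in K_n)\le8\delta_n\to0 .$$
If $A_n$ were defined as $\nabla\psi_n(B)$, then $P^X(Z_{V,n}\Delta Z_V)$ would tend to $\tau$. This is why we take the preimage (3), on which the original proof also relies, as the definition.
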